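# Distributed Average Consensus in Near-Diameter Time under Link Failures via Self-Weighted Node State Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Node state prediction was proposed as a local substitute for global optimization of consensus weights. We show that prediction can do much more if each node adapts its mixing parameter and link weights to the disagreement it observes. We consider $N$ synchronous nodes with measurements in a known interval, joined by bidirectional links that an adversary controls. Nodes do not fail, and they can tell which of their links have stayed up. We give a deterministic iteration, with no network-dependent parameter, whose error at every node after $t$ rounds is $O(D\log N/t)$. Here $D$ is the diameter of the graph of links that survived those rounds, which is assumed connected. The number and timing of the failures do not enter the bound. Given a block length of order $D\log N$, a restarted version reaches accuracy $\varepsilon$ in $O(D\log N\log(1/\varepsilon))$ rounds with messages of $O(\log D+\log\log N)$ bits. The surviving graph may then change from block to block, provided its diameter stays at most $D$. Both the running time and the block length are optimal up to logarithmic factors. The running time is also within a factor $O(\log^2N)$ of the guarantee for optimally tuned linear prediction on the best symmetric weight matrix chosen in hindsight, and on some graphs it is exponentially smaller.

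**Index Terms**—Average consensus, dynamic networks, link failures, nonlinear prediction, quantized communication.

## I. INTRODUCTION

Distributed average consensus asks every node of a network to learn the mean of the nodes' measurements by talking to its neighbors. On a reliable network of diameter $D$, a breadth-first spanning tree solves the problem in $2D$ rounds. One failed tree link spoils that computation, however, and a dense network can lose order $N^2$ links while its diameter stays bounded. Iterative averaging is used because it survives such failures. Its drawback is that its speed is governed by a spectral gap, which can be polynomially small in $N$ even when $D$ is constant.

There are two classical remedies. Xiao and Boyd [2] optimize the weight matrix, which requires the global topology and must be repeated when that topology changes. Aysal, Oreshkin, and Coates [1] instead let each node mix the consensus update with an extrapolation of its own state. They observed in simulations that this can outperform the optimal matrix. They also noted that the method would be fully local if its mixing parameter could be chosen without global knowledge.

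This paper addresses the question behind that comparison. Can a local prediction rule compete with every globally optimized design, on every graph, even while links are failing? Up to logarithmic factors it can. The rule we construct comes within logarithmic factors of the time needed to cross the surviving network.

### A. Related Work

On a fixed graph, one tap of memory reduces the convergence time of a symmetric weight matrix to its square root [3]. Further taps do not improve the worst case [4], [5]. Olshevsky [6] obtains $O(N\log(1/\varepsilon))$ rounds when $N$ is roughly known. These bounds are spectral, so they deteriorate at bottlenecks. Olesker-Taylor and Zanetti [7] overcome bottlenecks by placing extra weight on a globally constructed tree. In static port-labeled networks, views of depth $O(D\log(2N/D))$ already distinguish all nodes that can be distinguished [8]. Both of these results rely on a fixed topology.

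On changing graphs, iterative averaging can be done in $O(N^2\log(1/\varepsilon))$ rounds [9]. Metelev *et al.* [10] retain the square-root spectral rate when the graphs share a connected skeleton, by discarding each link once it fails. We adopt that device. Dvinskikh *et al.* [11] obtain spectral rates for slowly varying networks. Di Luna and Viglietta [12] compute exact averages in anonymous dynamic networks in $O(N)$ rounds with messages of polynomial size. Randomized sketches [13] spread at the speed of flooding, but their size grows as $\varepsilon^{-2}$.

The closest work concerns the interval-connected networks of Kuhn, Lynch, and Oshman [14], in which a connected spanning subgraph persists through every window of a given length. Let $D$ bound the diameter of these subgraphs. Jahja and Yu [15] count the nodes deterministically in $O(D^3\log^2N)$ rounds, and compute sums in $O(D^3\operatorname{polylog}N)$ rounds, when the windows have length at least $cD^2\log^2N$. They use identifiers and $O(\log N)$-bit messages. To our knowledge, no deterministic algorithm with short messages and running time $D\operatorname{polylog}N$ was known in this setting, even with identifiers and with $D$ and $N$ given.

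Several ingredients of our method have precedents. Exponential potentials were used for local routing in dynamic networks by Awerbuch and Leighton [16]. Our coupling of exponential link weights to quadratic node terms is inspired by Sherman's area-convex regularizer [17]. Evaluating the update at an extrapolated point goes back to Nesterov [18].

### B. Summary of Contributions

All results are for the model of Section II.

1. We give a prediction iteration whose error is $O(D\log N/t)$ under any link failures that leave a connected graph of diameter $D$ (Theorem 1). It uses no identifiers, leader, randomness, or knowledge of $D$ or $N$. The proof rests on an energy that a link failure cannot increase.

2. Given a block length of order $D\log N$, restarts yield accuracy $\varepsilon$ in $O(D\log N\log(1/\varepsilon))$ rounds (Theorem 2). If $D$ and a polynomial bound on $N$ are known, exact averaging of polynomially bounded integers takes $O(D\log^2N)$ rounds, and so does counting with a leader. Relative to [15], the dependence on $D$ drops from cubic to linear in the running time, and from quadratic to linear in the window length. The algorithm of [15] terminates without prior bounds, which ours does not.

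3. Let $\kappa$ be the condition number of the best symmetric weights on the surviving graph, with negative weights allowed, and let $\Delta$ be the largest initial degree. The same untuned iteration has mean error $O(\sqrt\kappa\log(2\Delta\kappa)/t)$ (Theorem 3).

4. We show that neither the running time nor the block length can be reduced below order $D$. We also show that linear prediction with coefficients fixed from the size and degree of the network can need order $\sqrt N$ rounds when $D$ and $\kappa$ are bounded.

### C. Paper Organization

Section II states the model. Section III presents the algorithm and its convergence. Section IV compares it with optimized weights and gives lower bounds. Section V works through examples, and Section VI concludes. The longer proofs are in the appendices.

## II. PROBLEM FORMULATION

There are $N\ge2$ nodes. Node $i$ holds a measurement $b_i$, and the goal is to compute $\bar b=N^{-1}\sum_i b_i$ at every node. The measurements lie in a known interval, which we scale to $[-\frac12,\frac12]$. Most of the analysis uses only the weaker condition

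$$|\bar b|\le\tfrac12,\qquad \frac1N\sum_i|b_i-\bar b|\le\tfrac12. \tag{1}$$

In each round $t=0,1,\dots$, every node broadcasts one message and receives the messages of its neighbors in an undirected graph $G(t)$. Our bounds hold for each sequence of graphs separately, so an adversary may choose $G(t)$ after seeing all states and messages. Arithmetic inside a node is exact.

Let $\mathcal E_t$ be the set of links present in all of $G(0),\dots,G(t)$. Let $H_t$ be the *surviving graph* that they form on the $N$ nodes, and let $\mathcal N_i(t)$ be the neighborhood of $i$ in $H_t$. We assume that a node can tell which incoming messages arrive over surviving links. This takes one flag per link. It is possible whenever nodes can recognize their neighbors, and it is automatic if links only disappear. We write $d_i$ for the degree of $i$ in $G(0)$ and $\Delta=\max_i d_i$.

We next define the benchmark. For a connected graph $H$, call a symmetric positive semidefinite matrix $\mathbf L$ *admissible* if its kernel is spanned by $\mathbf 1$ and $L_{ij}=0$ for all distinct nonadjacent $i,j$. Put

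$$\kappa(H)\triangleq\inf_{\mathbf L\ \text{admissible}}\frac{\lambda_{\max}(\mathbf L)}{\lambda_2(\mathbf L)}, \tag{2}$$

where $\lambda_2$ is the smallest positive eigenvalue. The optimal symmetric weight matrix of [2] has convergence factor $(\kappa-1)/(\kappa+1)$. With an optimally tuned memory tap, the factor becomes $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [4], [5]. The corresponding convergence times grow as $\kappa$ and $\sqrt\kappa$.

## III. ACCELERATING AVERAGE CONSENSUS UNDER ARBITRARY LINK FAILURES

### A. Self-Weighted Predictor-Based Consensus

In round 0, node $i$ counts its neighbors and sets $k_i=\lceil\log_2\max(1,d_i)\rceil$. The base weights $W_{ij}=2^{-\max(k_i,k_j)}$ on $\mathcal E_0$ are symmetric and satisfy

$$\sum_{j\in\mathcal N_i(0)}W_{ij}\le1,\qquad W_{ij}\ge\frac1{2\Delta}. \tag{3}$$

Node $i$ keeps a state $x_i\in[-1,1]$, the running sum $s_i$ of its states, and a reserve $p_i$. All three start at zero. Its one-step linear prediction of the running sum is

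$$s_i^P(t)=s_i(t)+x_i(t).$$

The states may be quantized with a step $\eta$, where $1/\eta$ is a positive integer. Let $Q$ map a real number to a nearest point of $\eta\mathbb Z\cap[-1,1]$. We also allow $\eta=0$, in which case $Q$ is the projection onto $[-1,1]$.

Fix $h=1/20$ and write

$$g_{ij}(t)=25-\tfrac12\big(x_i(t)^2+x_j(t)^2\big)\in[24,25].$$

In round $t+1$, node $i$ broadcasts $(k_i,x_i(t),s_i(t))$ and computes

$$m_i(t+1)=\sum_{j\in\mathcal N_i(t+1)}W_{ij}\cosh\big(h[s_i(t)-s_j(t)]\big), \tag{4a}$$

$$F_i(t+1)=h\sum_{j\in\mathcal N_i(t+1)}W_{ij}\,g_{ij}(t)\sinh\big(h[s_i^P(t)-s_j^P(t)]\big), \tag{4b}$$

$$x_i(t+1)=Q\!\left(\frac{p_i(t)+b_i-F_i(t+1)}{1+m_i(t+1)}\right), \tag{4c}$$

$$p_i(t+1)=p_i(t)+b_i-F_i(t+1)-x_i(t+1), \tag{4d}$$

$$s_i(t+1)=s_i(t)+x_i(t+1). \tag{4e}$$

Its estimate of the average at time $t\ge1$ is $s_i(t)/t$. The summands in (4b) are antisymmetric in $i$ and $j$, so

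$$\sum_i\big(s_i(t)+p_i(t)\big)=tN\bar b. \tag{5}$$

To see the connection with [1], suppose that $Q$ is inactive and $m_i$ is momentarily constant. Then $p_i=m_ix_i$, and (4) becomes

$$s_i(t+1)=\alpha_i s_i^P(t)+(1-\alpha_i)\big[s_i(t)+b_i-F_i(t+1)\big],\qquad \alpha_i=\frac{m_i}{1+m_i}.$$

This is a convex combination of a prediction and a consensus update, with a mixing parameter chosen by the node. Persistent disagreement across a link raises its effective weight exponentially. It also raises $\alpha_i$ at both endpoints, which keeps the large weight from destabilizing them. The state dependence of $g_{ij}$ compensates for the variation of $\alpha_i$.

### B. Convergence of Self-Weighted Consensus

*Theorem 1:* Assume (1). Let $T\ge1$ and $\eta T\le1$. Suppose that $H_T$ is connected with diameter at most $D$, and put $\Lambda=D\ln(2N)$. Then

$$\max_i\left|\frac{s_i(T)}T-\bar b\right|\le\frac{166\Lambda}{T}. \tag{6}$$

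Moreover,

$$\|\mathbf p(T)\|_1\le82N\Lambda,\qquad\sum_{t=1}^T\|\mathbf x(t)-\bar b\mathbf 1\|_2^2\le41N\Lambda. \tag{7}$$

*Proof:* See Appendices A and B. ■

For $\eta=0$ the update is continuous and time-invariant, and the theorem applies at every $T$ for which $H_T$ is connected. If the links that never fail form a connected graph, (7) shows that the states $x_i(t)$ themselves converge to $\bar b$.

### C. Geometric Convergence with Short Messages

Fix an integer $T\ge2$, take $\eta=1/T$, and divide time into blocks of $2T$ rounds. Set $\mathbf b^{(0)}=\mathbf b$. In block $l=0,1,\dots$, the nodes do the following.

1. They treat the first round as round 0, resetting all link flags, and run $T$ steps of (4) on the data $\mathbf b^{(l)}$.
2. They use the remaining $T-1$ rounds to flood the value $c_l=\max_i s_i(T)/T$. Each node repeatedly broadcasts the largest value it has seen.
3. Each node sets
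$$b_i^{(l+1)}=2\left(\frac{s_i(T)+p_i(T)}T-c_l\right). \tag{8}$$

After $k$ blocks, the output is $\hat b_k=\sum_{l<k}2^{-l}c_l$.

*Theorem 2:* Assume (1). Suppose that in each block the links present throughout that block form a connected spanning graph of diameter at most $D$, and that $T\ge1000D\ln(2N)$. Then after $2Tk$ rounds all nodes hold the same output, and

$$|\hat b_k-\bar b|\le2^{-k-1}. \tag{9}$$

Every message has $O(\log T)$ bits. A node stores $O(1)$ numbers and its link flags.

*Proof:* Suppose that $\mathbf b^{(l)}$ satisfies (1), and denote its mean by $\bar b^{(l)}$. The flood completes because $T-1\ge D$. By (5) and (8),

$$\bar b^{(l+1)}=2(\bar b^{(l)}-c_l).$$

Theorem 1 gives $|\bar b^{(l+1)}|\le332\Lambda/T\le\frac12$. It also gives

$$\frac1N\sum_i\big|b_i^{(l+1)}-\bar b^{(l+1)}\big|=\frac2N\sum_i\left|\frac{s_i(T)+p_i(T)}T-\bar b^{(l)}\right|\le\frac{2(166+82)\Lambda}T\le\frac12.$$

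Hence (1) holds in every block. Unrolling the recursion yields $\bar b=\hat b_k+2^{-k}\bar b^{(k)}$, which proves (9).

The transmitted states and sums are multiples of $1/T$ of magnitude at most $T$, and $k_i\le\log_2(2N)\le T$. This proves the message bound. ■

With $T$ of order $D\log N$, accuracy $\varepsilon$ therefore takes $O(D\log N\log(1/\varepsilon))$ rounds. The message length is $O(\log D+\log\log N)$, whatever the accuracy.

*Corollary 1:*

(a) *Exact computation.* Suppose the measurements are integers in $\{0,\dots,K\}$, and the nodes know $K$, $D$, and a bound $U\ge N$. Suppose the block condition of Theorem 2 holds with $T=\lceil1000D\ln(2U)\rceil$. Then the nodes can halt with the exact average after $O(D\log U\log(KU))$ rounds. With a unique leader, they can compute $N$ in $O(D\log^2U)$ rounds.

(b) *Unknown network.* Suppose (1) holds and some connected spanning graph of diameter $D$ is present in every round. Given only $\varepsilon\in(0,\frac12)$, the nodes can maintain outputs that are within $\varepsilon$ of $\bar b$ from round $O(D\log N\log(1/\varepsilon))$ onward.

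(c) *Intermittent links.* In (b), suppose only that each link of that graph is up at least once in every $B$ rounds. If the nodes know $B$ and can recognize their neighbors, the conclusion holds with the time multiplied by $B$.

*Proof:* For (a), rescale the data and take $2^k>KU^2$. The error in the original units is then below $1/(2U^2)$, which identifies a unique fraction with denominator at most $U$. To count, give the leader the value 1 and every other node the value 0.

For (b), let $k=\lceil\log_2(1/\varepsilon)\rceil$. Run $k$ blocks from the original data for each of $T=2,4,8,\dots$, and report the result of the last completed run. Every run with $T\ge1000\Lambda$ is accurate, and the first such run ends within $8000k\Lambda$ rounds.

For (c), repeat each message for $B$ rounds and treat the union of the $B$ graphs as one round. ■

## IV. COMPARISON WITH GLOBALLY OPTIMIZED DESIGNS

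### A. The Optimal Weight Matrix

Every connected graph $H$ satisfies

$$\operatorname{diam}H\le1+\tfrac12\sqrt{\kappa(H)}\,\ln(2N). \tag{10}$$

This follows from the Chebyshev argument of [19]. If $t>\frac12\sqrt\kappa\ln(2N)$, there are an admissible $\mathbf L$ and a polynomial $P$ of degree at most $t$ with $\|P(\mathbf L)-N^{-1}\mathbf 1\mathbf 1^T\|<1/N$. Every entry of $P(\mathbf L)$ is then nonzero, so the diameter is at most $t$.

Thus, if every surviving graph has $\kappa(H)\le\kappa$, Theorem 2 with $T$ of order $D\log N$ takes $O(\sqrt\kappa\log^2N\log(1/\varepsilon))$ rounds. For the mean error of the basic iteration, the explicit dependence on $N$ can be removed.

*Theorem 3:* Suppose that $b_i\in[-\frac12,\frac12]$ for all $i$, that $T\ge1$ and $\eta T\le1$, and that $H_T$ is connected. With $\kappa=\kappa(H_T)$, iteration (4) satisfies

$$\frac1N\sum_i\left|\frac{s_i(T)}T-\bar b\right|\le\frac{220\sqrt\kappa\,\ln(66\Delta\kappa)}T. \tag{11}$$

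*Proof:* See Appendix C. ■

At any fixed mean accuracy, the iteration therefore needs the square root of the convergence time of the optimal matrix, up to one logarithm. It never computes that matrix. Indeed, the matrix depends on failures that have not yet happened when the iteration starts.

### B. Lower Bounds

The first bounds allow identifiers, unlimited messages, and advance knowledge of all the graphs.

*Proposition 1:* Consider any deterministic algorithm whose error at every node is below $\frac14$ for all data in $[-\frac12,\frac12]^N$.

(a) On every fixed graph of diameter $D$, it needs at least $D/2$ rounds.

(b) For every $D\ge3$, there is a sequence of graphs of diameter at most $D$, constant on blocks of $D-2$ rounds, on which it needs at least $\lfloor N/2\rfloor$ rounds.

*Proof:* If the output of some node is independent of at least half of the measurements, its worst-case error is at least $\frac14$.

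For (a), take two nodes at distance $D$. Their balls of radius $t<D/2$ are disjoint, so one of the balls misses at least half of the nodes.

For (b), put $a_l=\min(N,\lceil N/2\rceil+l(D-2))$. In block $l$, use a clique on $\{1,\dots,a_l\}$, the path $a_l,a_l+1,\dots,a_{l+1}$, and a clique on $\{a_{l+1},\dots,N\}$. This graph has diameter at most $D$. After $t$ rounds, the first $\lceil N/2\rceil$ measurements have influenced only nodes with index at most $\lceil N/2\rceil+t$. Node $N$ is therefore independent of them while $t<\lfloor N/2\rfloor$. ■

So as the block length grows from $D-2$ to about $2000D\ln(2N)$, the time needed for fixed accuracy changes from $\Omega(N)$ to $O(D\log N)$.

The next bound explains why (4) is nonlinear. Call a scheme *preset linear* if, on a fixed regular graph with Laplacian $\mathbf L_G$, its output after $t$ rounds is $P_t(\mathbf L_G)\mathbf b$. Here $P_t$ is a polynomial of degree at most $t$ that depends on the graph only through its size and degree. This class contains the scheme of [1] with maximum-degree or Metropolis weights, any predictor length, and a mixing parameter set from the trace.

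*Proposition 2:* Let $K\ge1$ and $N=8K+4$. There are $K$ regular graphs on $N$ nodes, all with the same degree, diameter at most 3, and $\kappa\le4$, with the following property. If a preset linear scheme has error at most $\frac16$ at round $t$, at every node of all these graphs and for all data in $[-\frac12,\frac12]^N$, then $t\ge\sqrt{K/6}$.

*Proof:* See Appendix D. ■

On the same graphs, (4) reaches this accuracy in $O(\log N)$ rounds.

## V. EXAMPLES

The following examples are analytical. The lower bounds on $\kappa$ come from Lemma 3 in Appendix C.

*Binary tree.* On a complete binary tree, $D\le2\log_2N$. The vector equal to $\pm1$ on the two subtrees and 0 at the root gives $\kappa\ge(N-1)/18$. The optimal weight matrix thus has convergence time $\Omega(N)$, and optimally tuned one-tap prediction has convergence time $\Omega(\sqrt N)$. Theorem 2 gains one bit of accuracy every $O(\log^2N)$ rounds.

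*A network that develops a bottleneck.* Start from the complete graph, and let an adversary remove links at arbitrary times, subject to the diameter staying at most 3. Theorem 2 gives accuracy $\varepsilon$ in $O(\log N\log(1/\varepsilon))$ rounds. Its $O(\log\log N)$-bit messages are asymptotically too short to hold an identifier. The surviving graph may consist of two equal cliques joined by one link, for which $\kappa\ge N/48$.

*Square grid.* Here $D$ and $\sqrt\kappa$ are both of order $\sqrt N$. Tuned linear prediction is already order-optimal on a reliable grid, and our bound is larger by a factor $\log N$.

## VI. CONCLUDING REMARKS

When nodes choose their mixing parameters and link weights from observed disagreement, the spectral gap ceases to limit predictor-based consensus. The convergence time is then determined, up to logarithmic factors, by the diameter of the surviving network, however many links fail.

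The constants in our bounds are large and have not been optimized, and we make no claim about performance on small networks. The analysis does not cover node crashes or links that fail in only one direction. We leave open whether the product $\log N\log(1/\varepsilon)$ can be replaced by a sum under link failures, and whether termination can be detected in comparable time without prior bounds on the network.

## APPENDIX A
## THE ENERGY INEQUALITY

Put $\theta=e^{2h}<1.11$. We first prove an inequality for a single link.

*Lemma 1:* Let $\xi\in\mathbb R$ and $u,v\in[-1,1]^2$. Put $g(u)=25-\frac12\|u\|_2^2$, $\delta=h(u_1-u_2)$, and $\delta'=h(v_1-v_2)$. Define

$$R=\cosh(\xi-\delta)\,u^T(v-u)-g(u)\cosh\xi.$$

Then $R\le0$, and

$$R+g(v)\cosh(\xi+\delta')-g(u)\,\delta'\sinh(\xi+\delta)\le0. \tag{12}$$

*Proof:* Let $C=\cosh\xi$. We have $|\delta|,|\delta'|\le2h$. On $[\xi-2h,\xi+2h]$, the function $\cosh$ lies between $C/\theta$ and $\theta C$, and $|\sinh|\le\theta C$. Also,

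$$u^T(v-u)=g(u)-g(v)-\tfrac12\|v-u\|_2^2\le1.$$

Hence $R\le(\theta-24)C\le0$.

By the same identity, the left side of (12) equals

$$\begin{aligned}&g(u)\big[\cosh(\xi+\delta')-\cosh\xi-\delta'\sinh(\xi+\delta)\big]\\&\quad+\big(g(v)-g(u)\big)\big[\cosh(\xi+\delta')-\cosh(\xi-\delta)\big]-\tfrac12\cosh(\xi-\delta)\|v-u\|_2^2.\end{aligned} \tag{13}$$

Let $r=\|v-u\|_1$. Then

$$|\delta'-\delta|\le hr,\qquad|g(v)-g(u)|\le r,\qquad\|v-u\|_2^2\ge r^2/2.$$

Expand $\cosh(\xi+\delta')$ and $\cosh\xi$ to second order about $\xi+\delta$. The terms of order zero and one cancel in the first bracket of (13), so that bracket is at most

$$\tfrac12\theta Ch^2r^2-\frac{C\delta^2}{2\theta}.$$

The second bracket has magnitude at most $\theta C|\delta+\delta'|\le\theta C(2|\delta|+hr)$. Since $24\le g(u)\le25$, expression (13) divided by $C$ is at most

$$\frac{25\theta h^2}2r^2-\frac{12}\theta\delta^2+2\theta r|\delta|+\theta hr^2-\frac{r^2}{4\theta}.$$

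Maximizing over $|\delta|$ bounds this by

$$r^2\left(\frac{25\theta h^2}2+\frac{\theta^3}{12}+\theta h-\frac1{4\theta}\right)\le r^2(0.035+0.114+0.056-0.225)\le0.\qquad■$$

Orient each link arbitrarily. For $e=(i,j)$, write

$$\xi_e(t)=h[s_i(t)-s_j(t)],\qquad\delta_e(t)=h[x_i(t)-x_j(t)].$$

Let $\mathbf y(t)=\mathbf x(t)-\bar b\mathbf 1$ and $\boldsymbol\beta=\mathbf b-\bar b\mathbf 1$. Define

$$\Phi(t)=\sum_{e\in\mathcal E_t}W_e\cosh\xi_e(t),\qquad\Phi^*=\max_{0\le t\le T}\Phi(t),\qquad\Gamma=\max_{0\le t\le T}\boldsymbol\beta^T\mathbf s(t).$$

*Lemma 2:* If $|\bar b|\le\frac12$, $T\ge1$, and $\eta T\le1$, then

$$\Phi^*\le\frac{15N+\Gamma}{18},\qquad\frac12\|\mathbf p(T)\|_1+\sum_{t=1}^T\|\mathbf y(t)\|_2^2\le\frac{23}{18}(15N+\Gamma). \tag{14}$$

*Proof:* We proceed in three steps.

*Step 1: an inequality at each node.* Set $m_i(0)=\sum_{j\in\mathcal N_i(0)}W_{ij}$. By (4a) and (4e), for all $t\ge0$,

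$$m_i(t)=\sum_{e\in\mathcal E_t,\ e\ni i}W_e\cosh\big(\xi_e(t)-\delta_e(t)\big),\qquad\sum_im_i(t)\le2\theta\Phi(t). \tag{15}$$

For every real $w$ and every $v\in[-1,1]$, we have $(w-Q(w))(v-Q(w))\le\eta$. Indeed, if $|w|\le1$, the two factors have magnitudes at most $\eta/2$ and 2. If $|w|>1$, their product is nonpositive.

Let $w$ be the argument of $Q$ that produced $x_i(t)$. Equations (4c) and (4d) give $p_i-m_ix_i=(1+m_i)(w-x_i)$, with all quantities taken at time $t$. Therefore

$$p_i(v-x_i)\le m_ix_i(v-x_i)+\eta(1+m_i)\qquad\text{for all }v\in[-1,1]. \tag{16}$$

This also holds at $t=0$, where $p_i=x_i=0$. By (15), for $t\le T$ the terms $\eta(1+m_i)$ sum to at most

$$\zeta\triangleq\eta(N+2\theta\Phi^*).$$

*Step 2: the change in energy.* Define

$$\Psi(t)=\mathbf p(t)^T\mathbf y(t)+\sum_{e\in\mathcal E_t}W_eg_e(t)\cosh\xi_e(t)-\boldsymbol\beta^T\mathbf s(t).$$

By (3), $\Psi(0)\le12.5N$. Fix $t<T$, and mark quantities at time $t+1$ with a prime. Then

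$$\mathbf p'-\mathbf p=\boldsymbol\beta-\mathbf y'-\mathbf F',\qquad\boldsymbol\beta^T(\mathbf s'-\mathbf s)=\boldsymbol\beta^T\mathbf y',\qquad\xi_e'=\xi_e+\delta_e'.$$

Antisymmetry in (4b) gives

$$\mathbf F'^T\mathbf y'=\sum_{e\in\mathcal E_{t+1}}W_eg_e\,\delta_e'\sinh(\xi_e+\delta_e).$$

Using $\mathbf p'^T\mathbf y'-\mathbf p^T\mathbf y=(\mathbf p'-\mathbf p)^T\mathbf y'+\mathbf p^T(\mathbf x'-\mathbf x)$, we obtain

$$\begin{aligned}\Psi'-\Psi={}&-\|\mathbf y'\|_2^2+\mathbf p^T(\mathbf x'-\mathbf x)-\sum_{e\in\mathcal E_t}W_eg_e\cosh\xi_e\\&+\sum_{e\in\mathcal E_{t+1}}W_e\big[g_e'\cosh(\xi_e+\delta_e')-g_e\delta_e'\sinh(\xi_e+\delta_e)\big].\end{aligned} \tag{17}$$

For $e=(i,j)$, put $u_e=(x_i,x_j)$ and $v_e=(x_i',x_j')$. Apply (16) with $v=x_i'$, sum over $i$, and use (15). This gives

$$\mathbf p^T(\mathbf x'-\mathbf x)\le\zeta+\sum_{e\in\mathcal E_t}W_e\cosh(\xi_e-\delta_e)\,u_e^T(v_e-u_e).$$

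Substitute this into (17) and collect the terms of each link, recalling that $\mathcal E_{t+1}\subseteq\mathcal E_t$. A link that fails contributes $W_e$ times the quantity $R$ of Lemma 1. A link that survives contributes $W_e$ times the left side of (12). Both are nonpositive, so

$$\Psi(t+1)\le\Psi(t)-\|\mathbf y(t+1)\|_2^2+\zeta. \tag{18}$$

*Step 3: a lower bound on the energy.* In (16), take $v=\bar b+\frac12\operatorname{sgn}p_i$, which lies in $[-1,1]$. Since $x_i(v-x_i)\le\frac14$,

$$p_iy_i\ge\tfrac12|p_i|-\tfrac14m_i-\eta(1+m_i).$$

Sum over $i$, and use (15), $g_e\ge24$, and $\theta/2<1$. For $t\le T$ we get

$$\Psi(t)\ge\tfrac12\|\mathbf p(t)\|_1+23\Phi(t)-\Gamma-\zeta.$$

Because $\eta(T+1)\le2$, we have $(T+1)\zeta\le2N+5\Phi^*$. Summing (18) therefore shows that, for every $t\le T$,

$$\tfrac12\|\mathbf p(t)\|_1+23\Phi(t)+\sum_{r=1}^t\|\mathbf y(r)\|_2^2\le15N+\Gamma+5\Phi^*.$$

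Choosing $t$ with $\Phi(t)=\Phi^*$ proves the first part of (14). Choosing $t=T$ then proves the second. ■

## APPENDIX B
## PROOF OF THEOREM 1: CONVERGENCE IN NEAR-DIAMETER TIME

*Proof:* The bounds increase with $D$, so we may take $D$ to be the diameter of $H_T$. Then $1\le D<N$. Let

$$S=\max_{0\le t\le T}\max_{i,j}|s_i(t)-s_j(t)|.$$

The entries of $\boldsymbol\beta$ sum to zero and $\|\boldsymbol\beta\|_1\le N/2$, so $\Gamma\le NS/4$. Lemma 2 gives $\Phi^*\le N(1+S/72)$.

A link $e\in\mathcal E_T$ belongs to $\mathcal E_t$ for every $t\le T$. By (3),

$$|\xi_e(t)|\le\ln\big(2\cosh\xi_e(t)\big)\le\ln(4\Delta\Phi^*)\le\ln(4N^2)+\ln(1+S/72).$$

Any two nodes are joined by a path of at most $D$ such links. Also, $\ln(1+S/72)\le\ln D+S/(72D)$. Since $1/h=20$,

$$S\le20D\ln(4N^2D)+\frac{20}{72}S\le60\Lambda+\frac5{18}S.$$

It follows that $S\le84\Lambda$. As $\Lambda\ge\ln4$, we get

$$15N+\Gamma\le N(15+21\Lambda)\le32N\Lambda.$$

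The second part of (14) now gives (7).

By (5), the mean of the $s_i(T)$ differs from $T\bar b$ by at most $\|\mathbf p(T)\|_1/N\le82\Lambda$. Each $s_i(T)$ is within $S\le84\Lambda$ of that mean. This proves (6). ■

## APPENDIX C
## PROOF OF THEOREM 3: COMPARISON WITH THE OPTIMAL WEIGHTS

The next lemma bounds the vertex Poincaré constant of Bobkov, Houdré, and Tetali [20] in terms of $\kappa$. For nonnegative weights such a bound is immediate. To allow negative weights we use a Fourier expansion, as is customary in commutator estimates.

*Lemma 3:* Let $H$ be connected, let $\mathbf f\in\mathbb R^N$ have mean $\bar f$, and let $a_i$ be the maximum of $|f_i-f_j|$ over the neighbors $j$ of $i$. Then

$$\sum_i(f_i-\bar f)^2\le6\,\kappa(H)\sum_ia_i^2.$$

*Proof:* Let $\mathbf L$ be admissible. Since $\mathbf L\mathbf 1=0$,

$$\mathbf f^T\mathbf L\mathbf f=-\tfrac12\sum_{i,j}L_{ij}(f_i-f_j)^2.$$

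For $k\in\mathbb Z$, let $V_k=\{i:2^{k-1}<a_i\le2^k\}$ and $n_k=|V_k|$. Nodes with $a_i=0$ contribute nothing to the sum.

Fix $k$ and $l$, and put $a=2^{\min(k,l)}$. If $i\in V_k$, $j\in V_l$, and $L_{ij}\ne0$, then $|f_i-f_j|\le a$. For $|z|\le1$,

$$z^2=\sum_{n\in\mathbb Z}\gamma_ne^{\mathrm i\pi nz},\qquad\gamma_0=\frac13,\quad\gamma_n=\frac{2(-1)^n}{\pi^2n^2}\ \ (n\ne0),\qquad\sum_n|\gamma_n|=1.$$

Substitute $z=(f_i-f_j)/a$. Each Fourier mode gives a bilinear form of $\mathbf L$ between two vectors, supported on $V_k$ and $V_l$, whose nonzero entries have modulus one. Hence

$$\Big|\sum_{i\in V_k,\,j\in V_l}L_{ij}(f_i-f_j)^2\Big|\le a^2\|\mathbf L\|\sqrt{n_kn_l}=\|\mathbf L\|\,2^{-|k-l|}\big(2^k\sqrt{n_k}\big)\big(2^l\sqrt{n_l}\big).$$

Since $\sum_{r\in\mathbb Z}2^{-|r|}=3$, the sum of these bounds over $k$ and $l$ is at most

$$3\|\mathbf L\|\sum_k4^kn_k\le12\|\mathbf L\|\sum_ia_i^2.$$

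Thus $\lambda_2(\mathbf L)\sum_i(f_i-\bar f)^2\le\mathbf f^T\mathbf L\mathbf f\le6\lambda_{\max}(\mathbf L)\sum_ia_i^2$. Taking the infimum over $\mathbf L$ completes the proof. ■

*Proof of Theorem 3:* Let $\sigma$ be the largest standard deviation of the entries of $\mathbf s(t)$ over $0\le t\le T$. Since $\|\boldsymbol\beta\|_2\le\sqrt N/2$, we have $\Gamma\le N\sigma/2$. Lemma 2 gives $\Phi^*\le N(1+\sigma/36)$.

Fix $t\le T$, and define $a_i$ as in Lemma 3 for $\mathbf f=\mathbf s(t)$ and $H=H_T$. By (3),

$$\frac1N\sum_ie^{ha_i}\le\frac{4\Delta}N\sum_i\sum_{e\in\mathcal E_t,\ e\ni i}W_e\cosh\xi_e(t)\le8\Delta(1+\sigma/36).$$

The function $(\ln z)^2$ is increasing and concave for $z\ge e$. Jensen's inequality, applied to the numbers $e^{1+ha_i}$, yields

$$\Big(\frac1N\sum_ia_i^2\Big)^{1/2}\le20\ln\big(22\Delta(1+\sigma/36)\big).$$

Apply Lemma 3, maximize over $t$, and use $\ln(1+\sigma/36)\le\ln(3\sqrt\kappa)+\sigma/(108\sqrt\kappa)$. Since $20\sqrt6<49$,

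$$\sigma\le49\sqrt\kappa\,\ln(66\Delta\sqrt\kappa)+\frac{49}{108}\sigma.$$

Therefore $\sigma\le90\sqrt\kappa\ln(66\Delta\kappa)$. Finally, (5) and (14) give

$$\frac1N\sum_i|s_i(T)-T\bar b|\le\sigma+\frac{\|\mathbf p(T)\|_1}N\le2.3\,\sigma+39\le220\sqrt\kappa\,\ln(66\Delta\kappa).\qquad■$$

## APPENDIX D
## PROOF OF PROPOSITION 2: PRESET LINEAR SCHEMES

*Proof:* Let $n=2K+1$, and take four copies $A,B,A',B'$ of $\mathbb Z_n$. For $1\le k\le K$, form a graph $G_k$ as follows.

- Join $A$ completely to $B$, and $A'$ completely to $B'$.
- Within each copy, join two elements whose difference lies in $\{\pm1,\dots,\pm(K-k)\}$.
- Join $a\in A$ to $a'\in A'$ if $a'-a\in\{0,\dots,2k-1\}$, and join $B$ to $B'$ in the same way.

Every $G_k$ is regular of degree $n+2K$. It contains the Cartesian product of $K_{n,n}$ with a single edge as a spanning subgraph, so its diameter is at most 3. Give the complete bipartite links weight $1/n$, the matching links of the product weight 1, and all other links weight 0. The resulting Laplacian is admissible, and its eigenvalues lie in $\{0,1,2\}+\{0,2\}$. Hence $\kappa(G_k)\le4$.

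The vector equal to $\frac12$ on $A\cup B$ and $-\frac12$ on $A'\cup B'$ has mean zero. It is an eigenvector of $\mathbf L_{G_k}$ with eigenvalue $4k$. Put $q(z)=P_t(4z)$. Accuracy on this vector and on $\frac12\mathbf 1$ requires

$$|q(0)-1|\le\tfrac13,\qquad|q(k)|\le\tfrac13\quad(k=1,\dots,K).$$

We finish with the standard degree argument used in [21]. Let $c=\max_{[0,K]}|q'|$, so that $c\ge\frac13$. On $[0,K]$, the values of $q$ lie in an interval of length $\frac53+c$. Markov's inequality for polynomials gives $c\le t^2(\frac53+c)/K$. Hence $t^2\ge K/6$. ■
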